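# A Lindeberg–Feller theorem for nearest neighbor statistics in general metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Central limit theorems for nearest neighbor statistics, such as Azadkia–Chatterjee's dependence coefficient, rest on geometric bounds for the in-degrees of the nearest neighbor graph. For functional data these bounds fail. We find the condition that replaces them. In any separable metric space, the bounded $k$-nearest neighbor statistics are all asymptotically normal on their natural scale if and only if the largest squared in-degree is negligible against the sum of the squared in-degrees. The responses may depend on the covariates in any way. We also prove a Berry–Esseen bound whose constant depends only on $k$. Both results rest on a new inequality: every moment of the in-degree is comparable to the same moment of its conditional mean. As an application we obtain asymptotic normality under dependence for Gaussian curves with regularly varying eigenvalues, including Brownian motion.

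## 1 Introduction

Let $Z_i=(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)$. The covariate $X$ lies in a separable metric space $(H,d)$ and the response $Y$ in any measurable space. Fix $k\ge1$ and let $N_1(i),\dots,N_k(i)$ index the $k$ nearest neighbors of $X_i$. We call
$$S_n=\sum_{i=1}^n h\big(Z_i,Z_{N_1(i)},\dots,Z_{N_k(i)}\big),\qquad |h|\le1,\tag{1}$$
a *nearest neighbor statistic* with measurable score $h$. Examples are the leave-one-out error count of the $k$-nearest neighbor classifier and, with random group labels, the two-sample statistics of Schilling (1986) and Henze (1988).

Another example comes from Azadkia and Chatterjee (2021). Let $Y$ be real with continuous distribution function $F$ and empirical distribution function $F_n$, and put $G_x(t)=P(Y\ge t\mid X=x)$. Their coefficient and, in essence, its estimator are
$$T=6\int \mathrm{Var}(G_X(t))\,dF(t),\qquad \widehat T_n=\frac6n\sum_{i=1}^n F_n(Y_i)\wedge F_n(Y_{N_1(i)})-2 .$$
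Once the ranks are linearized, $n\widehat T_n$ is an affine function of a statistic (1).

Let $L_{j,n}$ be the in-degree of $X_j$, the number of $i$ with $j\in\{N_1(i),\dots,N_k(i)\}$, and set
$$L_n=\max_j L_{j,n},\qquad D_n^2=\sum_{j=1}^nL_{j,n}^2\ \ge\ k^2n .$$
In $\mathbb R^p$, a covering by cones bounds $L_n$ by a constant that is exponential in $p$. Bounds of this kind underlie the central limit theorems of Bickel and Breiman (1983) and Chatterjee (2008), and the normal limit of $\widehat T_n$ under dependence due to Lin and Han (2022). Stabilization methods reach some metric spaces, under volume growth conditions (Lachièze-Rey et al., 2019).

Hörmann and Strenger (2024) showed that $L_n$ can grow polynomially for random curves. They proved that $\widehat T_n$ is asymptotically normal when $X$ and $Y$ are independent and $L_n=o_P(n^{1/4})$, and verified this bound for eigenvalues with fast exponential decay. They also pointed out that the existing theory under dependence does not apply to their setting.

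Under independence one can condition on the graph, as is also done by Deb et al. (2020) and, for permutation tests, by Zhu and Chen (2024). Under dependence the fluctuations of the graph enter the limit, and recent work still controls them geometrically. Chen, He and Chen (2026) treat metric spaces with bounded in-degrees. Chen (2026) uses kissing numbers to treat Gaussian two-sample alternatives in dimension at most a constant times $\log n$.

We show that no geometric assumption is needed. The exact condition for asymptotic normality is that $L_n/D_n\to0$ in probability, and this ratio can be computed from the data. The condition holds whenever $L_n=o_P(\sqrt n)$, and it can hold when $L_n$ is as large as $n^{1-\varepsilon}$.

Section 2 presents the moment inequality for in-degrees. Section 3 contains the Berry–Esseen bound, the Lindeberg–Feller theorem and their applications. Section 4 illustrates the criterion, and Section 5 gives the proofs.

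## 2 The in-degrees of the nearest neighbor graph

Throughout, $n\ge k+4$, $\mu$ is the law of $X$, and $\|\cdot\|_q$ is the norm of $L^q(\mu)$. Our only standing assumption excludes ties.

**Assumption 1.** $P\big(d(X_1,X_2)=d(X_1,X_3)\big)=0$.

Define
$$m(x,w)=n\,\mu\{v:d(x,v)<d(x,w)\},\qquad b(t)=e^{-t}\sum_{j<k}\frac{t^j}{j!},$$
and
$$f(w)=f_n(w)=n\int b(m(x,w))\,\mu(dx).\tag{2}$$
Thus $f(w)$ is the Poisson approximation to the expected in-degree of an observation at $w$. Up to this approximation and a factor $k$, it is the neighbor-selection density that Györfi et al. (2026) use to study consistency of regression estimates.

The function $f$ involves only the measures of single balls. The $q$-th moment of an in-degree involves unions of $q$ balls, as in the formulas of Devroye et al. (2017) for Voronoi cells. Our first result says that the overlaps of these balls never change the order of magnitude.

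**Theorem 1.** *For each integer $q\ge1$ there are $c,C>0$, depending only on $k$ and $q$, such that*
$$c\,\|f\|_q^q\le E L_{1,n}^q\le C\,\|f\|_q^q .$$

The idea is as follows. A point can have far more than its expected in-degree only if competing points are missing from some region. Emptying a region releases no more in-degree than the region was expected to hold. Hardy's inequality turns this into a moment bound.

## 3 Main results

Let $d_W$ denote the Wasserstein distance of order one. Let $S_n^{(j)}$ be the statistic (1) computed without $Z_j$, and let $J_n=\sum_j(S_n-S_n^{(j)})^2$.

**Theorem 2.** *Let $\sigma^2=\mathrm{Var}(S_n)$. There is a constant $C$, depending only on $k$, such that*
$$\sigma^2\le EJ_n\le Cn\|f\|_2^2,\qquad \mathrm{Var}(J_n)\le Cn\|f\|_4^4,$$
*and, if $\sigma>0$,*
$$d_W\Big(\frac{S_n-ES_n}{\sigma},N(0,1)\Big)\le C\Big(\frac{n\|f\|_3^3}{\sigma^3}+\frac{\sqrt n\,\|f\|_4^2}{\sigma^2}\Big).\tag{3}$$

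Whenever the right side of (3) tends to zero, Chebyshev's inequality gives $J_n\ge(1-o_P(1))\sigma^2$. The interval $S_n\pm z_{1-\alpha/2}\sqrt{J_n}$, with the usual normal quantile, then covers $ES_n$ with asymptotic probability at least $1-\alpha$.

**Remark 1.** Suppose that any two balls of equal radius have measures within a factor $\gamma$ of each other. Then $m(x,w)\ge m(w,x)/\gamma$, so $f\le k\gamma$. For uniform distributions on spheres and tori, (3) therefore gives the rate $n^{-1/2}$ uniformly in the dimension, provided $\sigma^2\ge cn$. For integer-valued statistics this order cannot be improved.

In the next theorem the space, the distribution and the score may all change with $n$.

**Assumption 2.** $L_n/D_n\to0$ in probability.

Since $f>0$, there is a unique $s_n>0$ with
$$n\int\min\{f^2/s_n^2,\,1\}\,d\mu=1 .$$

**Theorem 3.** *The following statements are equivalent.*

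*(i) Assumption 2 holds.*

*(ii) $n\,\mu(f>\varepsilon s_n)\to0$ for every $\varepsilon>0$.*

*(iii) For all responses, all scores and any choice of medians, the sequence $(S_n-\mathrm{med}\,S_n)/D_n$ is tight, and each of its weak limit points is $N(0,v)$ for some $v\ge0$.*

*If they hold, then $D_n/d_n\to1$ in probability for some constants $d_n\asymp s_n$.*

Condition (ii) is the classical negligibility condition for the independent variables $f(X_1),\dots,f(X_n)$. No moment assumption is made, which is why we center at a median. The value $v=0$ must be allowed, since $h$ may be constant. For $\widehat T_n$ we can say when the limit is nondegenerate.

**Theorem 4.** *Let $k=1$, let the law of $(X,Y)$ be fixed, and let $F$ be continuous. Under Assumption 2, the conclusion of (iii) holds for $n\widehat T_n$. Moreover, there are constants $\sigma_n$ with*
$$n(\widehat T_n-\mathrm{med}\,\widehat T_n)/\sigma_n\xrightarrow{d}N(0,1)$$
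*in each of the following cases.*

*(a) Assumption 2 holds, and there are $\delta>0$ and $t_1,t_2$ with $F(t_1)<F(t_2)$ such that $G_X(t_1)<1-\delta$ and $G_X(t_2)>\delta$ almost surely. In this case $\sigma_n\asymp s_n$.*

*(b) We have $T<1$ and*
$$\|f\|_3^3=o(\sqrt n),\qquad \|f\|_4^4=o(n).\tag{4}$$
*In addition, either $\sup_n\|f_n\|_2<\infty$, or $x\mapsto G_x(t)$ is $\mu$-almost everywhere continuous for $F$-almost every $t$.*

The noise condition in (a) holds under independence. It also holds for $Y=g(X)+\epsilon$ with bounded measurable $g$ and independent Gaussian noise. The continuity condition in (b) is that of Hörmann and Strenger (2024). The alternative $\sup_n\|f_n\|_2<\infty$ covers $\mathbb R^p$, the setting of Lin and Han (2022).

**Remark 2.** As in Lin and Han (2022), the centering is not $T$. We make no claim about the size of the bias.

Our last result verifies these conditions for a broad class of random curves.

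**Theorem 5.** *Let $X$ be a Gaussian element of a separable Hilbert space whose covariance eigenvalues $\lambda_j$ are regularly varying with index $-a$, $a>1$. For every $k$ there is $c>0$ such that*
$$\|f\|_3^3=O(n^{1/2-c}),\qquad\|f\|_4^4=O(n^{1-c}).$$

By Theorem 1, $EL_n^4\le Cn\|f\|_4^4$. Hence (4) implies $L_n=o_P(\sqrt n)$, and with it Assumption 2. Theorems 2, 4 and 5 now give the following.

**Corollary 1.** *For $X$ as in Theorem 5, Assumption 2 holds. Every nearest neighbor statistic with $\liminf\mathrm{Var}(S_n)/n>0$ is asymptotically normal around its mean, at a polynomial rate. If $F$ is continuous, $T<1$ and the continuity condition in (b) holds, then $\widehat T_n$ is asymptotically normal.*

## 4 Illustration

Hörmann and Strenger (2024) produce large degrees with the process $X=Ae_J$. Here $(e_j)$ is orthonormal, $A$ is a continuous centered variable with finite variance, and $J$ is independent of $A$ with $P(J=j)\propto\lambda_j$. Take $\lambda_j\sim cj^{-a}$, $a>1$.

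Their Lemma 6 shows that $L_n+1$ is at least the number of axes carrying exactly one observation. On each axis at most two observations have their nearest neighbor on another axis, so $L_n-2$ is at most twice the number of occupied axes. Both counts have exact order $n^{1/a}$ in probability (Karlin, 1967).

Only two observations can receive edges from other axes: the one of smallest norm, and the one of smallest norm off its axis. Therefore $n\le D_n^2\le2L_n^2+4n$. For $k=1$, Assumption 2 thus holds exactly when $a>2$, whereas $L_n=o_P(n^{1/4})$ requires $a>4$.

With the covariance of Brownian motion ($a=2$), statement (iii) fails for this process. By Corollary 1 it holds for Brownian motion itself. So the covariance alone does not decide asymptotic normality.

Nor does the polynomial order of $L_n$. Take $a<2$ and $A$ bounded, and mix $r_n$ distant translates of the process with equal weights. If $r_n\to\infty$ slowly enough, every translate has maximal in-degree of order $(n/r_n)^{1/a}$. Then $L_n=n^{1/a+o_P(1)}$, but $L_n/D_n=O_P(r_n^{-1/2})$.

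## 5 Proofs

Unless stated otherwise, $c$ and $C$ depend only on $k$ and on the order of the moments involved. Put $\nu=n\mu$. By Assumption 1 we may remove a null set from $H$ so that $d(x,X)$ has a continuous law for every $x$. Then
$$m(x,\cdot)\text{ maps }\nu\text{ to Lebesgue measure on }[0,n].\tag{5}$$
Almost surely, ordering the observations by $m(x,\cdot)$ is the same as ordering them by distance from $x$. Write $B_{xw}=\{v:m(x,v)<m(x,w)\}$. When responses are present, we let $\mu$ be the law of $Z$ and read $d$, $m$ and $f$ as functions of the covariates.

Since $b(t)$ is the probability that a Poisson variable with mean $t$ is less than $k$,
$$0\le-b'\le b,\qquad b(s+t)\le b(s)b(t),\qquad\int_0^\infty b=k.\tag{6}$$
By (5), $\|f\|_q\ge\|f\|_1=\int_0^nb>1/2$. We use this to absorb lower powers of $\|f\|_q$. For a random function $a$ we write $\|a\|_q^q=E\int|a|^q\,d\mu$.

We use the Efron–Stein inequality in the following form (Boucheron et al., 2013, Theorem 3.1). If $W$ is a square integrable function of independent variables, and $W_l$ is any function of all but the $l$-th, then $\mathrm{Var}(W)\le\sum_lE(W-W_l)^2$.

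### 5.1 Proof of Theorem 1

The first lemma bounds the effect of emptying a set.

**Lemma 1.** *For every measurable $U$ and every $w$,*
$$\int b\big(\nu(B_{xw}\setminus U)\big)\,\nu(dx)\le f(w)+\int_Uf\,d\nu .$$

*Proof.* Fix $x$, and let $m=m(x,w)$ and $u=\nu(B_{xw}\cap U)$. By (5), the image of $\nu|_{B_{xw}\cap U}$ under $m(x,\cdot)$ has mass $u$, lives on $[0,m]$, and is dominated by Lebesgue measure. As $b$ decreases, (6) gives
$$b(m-u)-b(m)\le\int_{m-u}^mb(t)\,dt\le\int_Ub(m(x,v))\,\nu(dv).$$
Integrate with respect to $\nu(dx)$. ∎

Define
$$\Theta(x,w)=f(w)+\int_{B_{xw}}f\,d\nu,\qquad\pi(dx,dw)=b(m(x,w))\,\nu(dx)\,\mu(dw).$$
The second marginal of $\pi$ is $f\mu$. The next lemma is a weighted Hardy inequality.

**Lemma 2.** *For $p\ge1$, $\ \int\Theta^p\,d\pi\le(1+kp)^p\|f\|_{p+1}^{p+1}$.*

*Proof.* Fix $x$ and let $g(t)=\int_{\{m(x,\cdot)<t\}}f\,d\nu$. This function is Lipschitz, and $dg$ is the image of $f\nu$ under $m(x,\cdot)$. By (6), $\int_t^nb\le kb(t)$. Hence
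$$\int_0^nb\,g^p\,dt=p\int_0^ng(t)^{p-1}\Big(\int_t^nb\Big)dg(t)\le kp\int_0^nb\,g^{p-1}\,dg .$$
Put $\Gamma(x,w)=\Theta(x,w)-f(w)$. Integration over $\mu(dx)$ gives $\int\Gamma^pd\pi\le kp\int\Gamma^{p-1}f(w)\,d\pi$. By Hölder's inequality,
$$\int\Gamma^pd\pi\le(kp)^p\int f(w)^pd\pi=(kp)^p\|f\|_{p+1}^{p+1}.$$
Minkowski's inequality completes the proof. ∎

Let $\eta$ be a Poisson process with intensity $\nu$. For a measurable set $\mathcal A$ of pairs, put
$$V^{\mathcal A}(w)=\nu\{x:(x,w)\in \mathcal A,\ \eta(B_{xw})<k\}.$$

**Lemma 3.** *For integers $p\ge1$, $\ \|V^{\mathcal A}\|_{p+1}^{p+1}\le p^p\int_{\mathcal A}\Theta^p\,d\pi$.*

*Proof.* Write $V^{\mathcal A}(w)^{p+1}$ as an integral over $x_1,\dots,x_{p+1}$. Let $B_i=B_{x_iw}$ and $U=B_1\cup\dots\cup B_p$. The restrictions of $\eta$ to $U$ and $U^c$ are independent, so
$$P\big(\eta(B_i)<k,\ i\le p+1\big)\le P\big(\eta(B_i)<k,\ i\le p\big)\,b\big(\nu(B_{p+1}\setminus U)\big).$$
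By Lemma 1, the integral of the last factor over $x_{p+1}$ is at most $\sum_{i\le p}\Theta(x_i,w)$.

Let $\Pi$ be the measure $1_{\mathcal A}1\{\eta(B_{xw})<k\}\,\nu(dx)\mu(dw)\,dP$. Symmetry in $x_1,\dots,x_p$ gives
$$\int (V^{\mathcal A})^p\,d\Pi=\|V^{\mathcal A}\|_{p+1}^{p+1}\le p\int\Theta\,(V^{\mathcal A})^{p-1}\,d\Pi .$$
All terms are finite and $\int\Theta^pd\Pi=\int_{\mathcal A}\Theta^pd\pi$. Apply Hölder's inequality. ∎

For Theorem 2 we need a refinement that records how deep a point lies inside a nearest neighbor ball. Given a finite configuration $\mathcal Z$, let $R(x)$ be the $k$-th smallest of the values $m(x,v)$, $v\in\mathcal Z\setminus\{x\}$. Set $R(x)=n$ if there are fewer than $k$ such values. For $t\ge0$ define
$$V_t(w)=\nu\{x:m(x,w)+t\le R(x)\},\qquad\Lambda_t(w)=\#\{x\in\mathcal Z:m(x,w)+t\le R(x)\}.$$
Then $\Lambda_0(w)$ is the in-degree that $w$ receives when it is added to $\mathcal Z$.

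**Proposition 1.** *Let $\mathcal Z$ be an i.i.d. sample from $\mu$ of size $N\in\{n-3,n-2,n-1\}$. For integers $q\ge1$ and all $t\ge0$,*
$$\|V_t\|_q^q+\|\Lambda_t\|_q^q\le C\,b(t)^{1/q}\,\|f\|_q^q .$$

*Proof.* We first bound $V_t$ with $\eta$ in place of $\mathcal Z$. By (6),
$$P\big(m(x,w)+t\le R(x)\big)\le b(t)\,b(m(x,w)),$$
which settles $q=1$.

Let $q\ge2$, $\varepsilon,\lambda>0$ and $\mathcal A=\{\Theta\le\varepsilon\lambda\}$. The pairs in $\mathcal A$ contribute at most $V^{\mathcal A}$ to $V_t$. The contribution of the other pairs has $\|\cdot\|_1$-norm at most $b(t)\pi(\mathcal A^c)$. By Markov's inequality and Lemma 3,
$$(\mu\otimes P)(V_t>2\lambda)\le\frac{q^q}{\lambda^{q+1}}\int_{\{\Theta\le\varepsilon\lambda\}}\Theta^q\,d\pi+\frac{b(t)}\lambda\,\pi(\Theta>\varepsilon\lambda).$$
As in Marcinkiewicz interpolation, multiply by $\lambda^{q-1}$ and integrate over $\lambda$. This gives
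$$\|V_t\|_q^q\le C\big(\varepsilon+b(t)\varepsilon^{1-q}\big)\int\Theta^{q-1}d\pi .$$
Take $\varepsilon=b(t)^{1/q}$ and use Lemma 2.

Adding points can only decrease $V_t$. So a moment of $V_t$ for a sample of size $N'$ is at most its value for $\eta$ divided by $P(|\eta|\le N')$. For $N'\ge\max\{0,n-q-3\}$ this probability is at least $c$. The bound for $V_t$ therefore holds for all these sample sizes.

For distinct $x_1,\dots,x_r\in\mathcal Z$, deleting all of them from $\mathcal Z$ can only increase each $R(x_i)$. Hence the $r$-th factorial moment of $\Lambda_t(w)$ is at most $EV_t(w)^r$, computed for sample size $N-r$. It vanishes if $r>N$. Expressing the $q$-th moment through factorial moments, we get
$$\|\Lambda_t\|_q^q\le C\sum_{r=1}^qb(t)^{1/r}\|f\|_r^r\le Cb(t)^{1/q}\|f\|_q^q .\qquad∎$$

*Proof of Theorem 1.* The upper bound is Proposition 1 with $t=0$ and $N=n-1$.

For $m\le\sqrt n$ we have $(1-m/n)^n\ge e^{-m-1}$. Comparing term by term gives $P(\mathrm{Bin}(n-2,m/n)<k)\ge c\,b(m)$. The values $m>\sqrt n$ contribute at most $nb(\sqrt n)\le C$ to (2). So for every $w\in H$,
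$$(n-1)\int P\big(\mathrm{Bin}(n-2,m(x,w)/n)<k\big)\,\mu(dx)\ge cf(w)-1.\tag{7}$$
The left side is $E(L_{1,n}\mid X_1=w)$. Jensen's inequality and $EL_{1,n}=k\ge1$ give the lower bound. ∎

### 5.2 Proof of Theorem 2

Let $\kappa=\|f\|_4$, let $\mathcal Z$ be as in Proposition 1, and put $\mathcal B_x=\{w:m(x,w)\le R(x)\}$. Write $S(\mathcal Z)$ for the statistic computed from $\mathcal Z$, and define
$$\Delta_w=S(\mathcal Z\cup\{w\})-S(\mathcal Z),\qquad\Delta_{w,z}=S(\mathcal Z\cup\{w,z\})-S(\mathcal Z\cup\{z\})-\Delta_w .$$
A point outside $\mathcal B_x$ does not affect the score of $x$, even after further points are added. Hence
$$|\Delta_w|\le1+2\Lambda_0(w),\qquad|\Delta_{w,z}|\le4M(w,z)\le4(\Lambda_0(w)+2),\tag{8}$$
where
$$M(w,z)=\sum_{x\in\mathcal Z}1\{w,z\in\mathcal B_x\}+1\{w\in\mathcal B_z\}+1\{z\in\mathcal B_w\}.$$
Set $Ma(z)=\int M(w,z)a(w)\,\nu(dw)$.

**Lemma 4.** *For every random function $a\ge0$, however it depends on $\mathcal Z$, we have $\|Ma\|_2\le C\kappa\|a\|_4$.*

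*Proof.* Let $Ia(x)=\int_{\mathcal B_x}a\,d\nu$ and $\omega(x,w)=1+R(x)-m(x,w)$. By (5), $\int_{\mathcal B_x}\omega^{-3/2}d\nu\le2$. Hölder's inequality gives
$$Ia(x)^3\le4\int_{\mathcal B_x}a(w)^3\,\omega(x,w)^3\,\nu(dw).$$
Moreover,
$$\sum_{x\in\mathcal Z}1\{w\in\mathcal B_x\}\,\omega(x,w)^3=\Lambda_0(w)+3\int_0^\infty(1+t)^2\Lambda_t(w)\,dt .$$
By Proposition 1 this function has $\|\cdot\|_4$-norm at most $C\kappa$. The same holds with $\int\nu(dx)$ and $V_t$ in place of $\sum_x$ and $\Lambda_t$. A second use of Hölder's inequality yields
$$\frac1nE\sum_{x\in\mathcal Z}Ia(x)^3+\|Ia\|_3^3\le C\kappa\|a\|_4^3.\tag{9}$$

Split $M=M_1+M_2+M_3$ according to its three terms. By Cauchy–Schwarz,
$$M_1a(z)^2\le\Lambda_0(z)\sum_{x\in\mathcal Z}1\{z\in\mathcal B_x\}Ia(x)^2.$$
Integrate over $z$, and use Hölder's inequality and (9) for $\Lambda_0$ and $a$:
$$\|M_1a\|_2^2\le\frac1nE\sum_{x\in\mathcal Z}I\Lambda_0(x)\,Ia(x)^2\le C\kappa\|\Lambda_0\|_4\|a\|_4^2\le C\kappa^2\|a\|_4^2 .$$
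Next, $M_2a=Ia$, so $\|M_2a\|_2\le C\kappa^{1/3}\|a\|_4$ by (9). Finally, $M_3a(z)^2\le V_0(z)\int1\{z\in\mathcal B_w\}a(w)^2\nu(dw)$, so
$$\|M_3a\|_2^2\le E\int a^2\,IV_0\,d\mu\le\|a\|_4^2\|IV_0\|_2\le C\kappa^{4/3}\|a\|_4^2 .\qquad∎$$

We now use Stein's method with second differences, following ideas of Chatterjee (2008) and Last et al. (2016).

*Proof of Theorem 2.* **Step 1: reduction to a variance.** Let $\xi_j(w)$ be $\Delta_w$ for the sample without $Z_j$. Let $\mathcal F_j=\sigma(Z_1,\dots,Z_j)$ and $\zeta_j(w)=E(\xi_j(w)\mid\mathcal F_{j-1})$. For any function $a$ write $\bar a=a-\int a\,d\mu$.

Since $S_n=S_n^{(j)}+\xi_j(Z_j)$, the martingale differences of $S_n$ are $\bar\zeta_j(Z_j)$. Put $\tau_j=\int\xi_j\bar\zeta_j\,d\mu$. Then $E\tau_j=\|\bar\zeta_j\|_2^2$, and by (8) and Proposition 1,
$$\sigma^2=\sum_jE\tau_j\le n\|\xi_1\|_2^2=EJ_n\le Cn\|f\|_2^2 .$$

Let $W=(S_n-ES_n)/\sigma$ and $W_j=W-\xi_j(Z_j)/\sigma$. The distance in (3) is at most the supremum of $|E(W\varphi(W)-\varphi'(W))|$ over all $\varphi$ with $|\varphi'|\le1$ and $\varphi'$ 2-Lipschitz (Chen, Goldstein and Shao, 2011, Lemma 2.4). As $Z_j$ is independent of $(W_j,\xi_j,\zeta_j)$, Taylor's formula gives
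$$\Big|E\big(\bar\zeta_j(Z_j)\varphi(W)\big)-\frac1\sigma E\big(\varphi'(W_j)\tau_j\big)\Big|\le\frac{2\|\xi_1\|_3^3}{\sigma^2}.$$
Also,
$$\big|E(\varphi'(W_j)\tau_j)-E\varphi'(W)\,E\tau_j\big|\le\sqrt{\mathrm{Var}\,\tau_j}+\frac{2\|\xi_1\|_3^3}\sigma .$$
Summing over $j$, we obtain
$$d_W(W,N(0,1))\le\frac{Cn\|f\|_3^3}{\sigma^3}+\frac1{\sigma^2}\sum_j\sqrt{\mathrm{Var}\,\tau_j}.$$
So (3) follows once we show $\mathrm{Var}\,\tau_j\le C\kappa^4/n$.

**Step 2: the variance of $\tau_j$.** Fix $l\ne j$ and let $\mathcal Z$ be the sample without $Z_j$ and $Z_l$. Then $\xi_j=\xi^0+\xi^1$, where $\xi^0(w)=\Delta_w$ and $\xi^1(w)=\Delta_{w,Z_l}$. Put $\zeta^i=E(\xi^i\mid\mathcal F_{j-1})$. The functions $\xi^0$ and $\zeta^0$ depend only on $\mathcal Z$ and have $\|\cdot\|_4$-norm at most $C\kappa$. We have
$$\tau_j-\int\xi^0\bar\zeta^0d\mu=\int\xi^1\bar\zeta^0d\mu+\int\bar\xi^0\zeta^1d\mu+\int\xi^1\bar\zeta^1d\mu .$$
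Each term on the right has second moment at most $C\kappa^4/n^2$, for the following reasons.

- The first is bounded in absolute value by $4n^{-1}M|\bar\zeta^0|(Z_l)$. Apply Lemma 4.
- For the second, replace $Z_{j+1},\dots,Z_n$ by independent copies, and let $\mathcal Z^*$, $Z_l^*$, $\xi^{1*}$ be the resulting objects. The term is the conditional expectation of $\int\bar\xi^0\xi^{1*}d\mu$ given the original sample. Since $Z_l^*$ is independent of $(\mathcal Z,\mathcal Z^*)$, we can apply Jensen's inequality and Lemma 4 for $\mathcal Z^*$, with $a=|\bar\xi^0|$.
- By Cauchy–Schwarz and Jensen, the second moment of the third is at most $E(\int(\xi^1)^2d\mu)^2$. By (8), $\int(\xi^1)^2d\mu\le16n^{-1}M(\Lambda_0+2)(Z_l)$. Apply Lemma 4 again.

The Efron–Stein inequality now gives $\mathrm{Var}\,\tau_j\le C\kappa^4/n$.

**Step 3: the variance of $J_n$.** Let $Q_j=\xi_j(Z_j)^2$, so that $J_n=\sum_j Q_j$ and $EQ_1^2\le C\kappa^4$. It suffices to show $|\mathrm{Cov}(Q_1,Q_2)|\le C\kappa^4/n$.

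Let $\mathcal Z=\{Z_3,\dots,Z_n\}$ and $a=\Lambda_0+2$. For $i=1,2$ write $Q_i=\Delta_{Z_i}^2+r_i$. By (8),
$$|r_i|\le CM(Z_1,Z_2)\,a(Z_i),\qquad Q_i+\Delta_{Z_i}^2\le Ca(Z_i)^2 .$$
So $|\mathrm{Cov}(r_1,Q_2)|$ and $|\mathrm{Cov}(\Delta_{Z_1}^2,r_2)|$ are at most $Cn^{-1}\|Ma\|_2\|a\|_4^2\le C\kappa^4/n$.

The remaining term is $\mathrm{Cov}(\Delta_{Z_1}^2,\Delta_{Z_2}^2)=\mathrm{Var}\int\Delta_w^2\,\mu(dw)$. Deleting a point $z$ from $\mathcal Z$ changes this integral by at most $Cn^{-1}M(\Lambda_0+2)(z)$, with $M$ and $\Lambda_0$ computed from the remaining $n-3$ points. Efron–Stein and Lemma 4 bound its variance by $C\kappa^4/n$. ∎

### 5.3 Proof of Theorem 3

We have $\nu(f>s_n)\le1$. Since $b$ decreases, (5) gives $\int_{\{f>s_n\}}f\,d\mu\le\int_0^1b$. Hence $\int_{\{f\le s_n\}}f\,d\mu\ge\int_1^nb>1/5$, and
$$s_n^2\ge n\int_{\{f\le s_n\}}f^2d\mu\ge n/25.\tag{10}$$

**Lemma 5.** *Let $A\subset H$ be measurable with $\alpha=\nu(A)\le n/2$. Let a tilde refer to the law $\tilde\mu=\mu(\cdot\mid A^c)$. Then $e^{-\alpha}(f-\alpha)\le\tilde f\le2e^\alpha f$ on $H$.*

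*Proof.* We have $(1-\alpha/n)\tilde m=\nu(B_{xw}\setminus A)\in[m-\alpha,m]$ and $\tilde m\le n$. So $|\tilde m-m|\le\alpha$, and (6) gives $e^{-\alpha}\le b(\tilde m)/b(m)\le e^\alpha$. Now use $\nu|_{A^c}\le\tilde\nu\le2\nu$ and $b\le1$. ∎

*Proof of Theorem 3.* **(ii) implies (iii).** Choose $\varepsilon_n\to0$ such that $A=\{f>\varepsilon_ns_n\}$ has $\alpha=\nu(A)\to0$. Conditioning all covariates to avoid $A$ changes the law of the sample by at most $\alpha$ in total variation. So we may work under $\tilde\mu$, and moments and norms in this part refer to $\tilde\mu$.

The definition of $s_n$ gives $(1-\alpha)s_n^2\le\int_{A^c}f^2d\nu\le s_n^2$. Lemma 5 and (10) then yield
$$n\|\tilde f\|_2^2\asymp s_n^2,\qquad n\|\tilde f\|_3^3=o(s_n^3),\qquad n\|\tilde f\|_4^4=o(s_n^4).$$
By Theorem 1, $d_n^2:=ED_n^2\asymp s_n^2$ and $EL_n^4=o(s_n^4)$.

Deleting $X_j$ changes the vector of in-degrees by at most $2L_{j,n}+k$ in $\ell^1$, and the new in-degrees are at most $2L_n$. So $D_n^2$ changes by at most $3L_n(2L_{j,n}+k)$. Efron–Stein and $D_n^2\ge k^2n$ give
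$$\mathrm{Var}(D_n^2)\le81E(L_n^2D_n^2)\le o(s_n^2)\big(\mathrm{Var}(D_n^2)+d_n^4\big)^{1/2}.$$
Hence $\mathrm{Var}(D_n^2)=o(s_n^4)$, and $D_n/d_n\to1$ in probability.

By Theorem 2, $\mathrm{Var}(S_n)/d_n^2$ is bounded. Along any subsequence on which it converges to some $v$, we have $(S_n-ES_n)/d_n\to N(0,v)$. This follows from (3) if $v>0$ and from Chebyshev's inequality if $v=0$. The law $N(0,v)$ has the unique median zero. So $ES_n$ may be replaced by any median of $S_n$ under the original law.

**(iii) implies (i).** Let the $Y_i$ be fair signs independent of the covariates, and let $h$ be the average sign of the $k$ neighbors. Zero is a median of $S_n$, and
$$W=kS_n/D_n=\sum_jL_{j,n}Y_j/D_n$$
satisfies
$$EW^2=1,\qquad EW^6\le15,\qquad EW^4=3-2E\sum_jL_{j,n}^4/D_n^4 .$$
If all limit points are normal, uniform integrability gives $EW^4\to3$. Hence $E(L_n/D_n)^4\to0$.

**(i) implies (ii).** Suppose (ii) fails. Then for some $\varepsilon,\delta\in(0,1)$ the set $A=\{f>\varepsilon s_n\}$ satisfies $\delta\le\alpha=\nu(A)\le\varepsilon^{-2}$ along a subsequence. Constants may now depend on $\varepsilon$ and $\delta$.

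With probability $\alpha(1-\alpha/n)^{n-1}\ge c$, exactly one covariate lies in $A$. Condition on this event and on the position $w$ of that covariate. The others form a sample $\mathcal Z$ of size $n-1$ from $\tilde\mu$. Let $\tilde L_j$ be the in-degrees within $\mathcal Z$, and $\tilde D^2=\sum_j\tilde L_j^2$. Proposition 1 and Lemma 5 give $E\tilde D^2\le Cs_n^2$.

Let $\Lambda$ be the in-degree of $w$. By (7) for $\tilde\mu$, Lemma 5 and (10), $E\Lambda\ge cs_n$ for large $n$. Deleting the $j$-th point of $\mathcal Z$ changes $\Lambda$ by at most $\tilde L_j+1$. So $\mathrm{Var}\,\Lambda\le Cs_n^2$, and the Paley–Zygmund inequality gives $P(\Lambda\ge cs_n)\ge c_0>0$.

Choose a constant $C_0$ with $P(\tilde D>C_0s_n)\le c_0/2$. Inserting $w$ raises the other in-degrees only through its $k$ outgoing edges, so $D_n\le\Lambda+\tilde D+\sqrt k$. With conditional probability at least $c_0/2$ we therefore have
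$$\frac{L_n}{D_n}\ge\frac{\Lambda}{\Lambda+C_0s_n+\sqrt k}\ge c .$$
This contradicts (i). ∎

### 5.4 Proof of Theorem 4

Assumption 2 holds in all cases, since (4) implies it.

**Step 1: linearization.** Let $U_i=F(Y_i)$, and let $\alpha_n$ be the uniform empirical process of $U_1,\dots,U_n$. Let $P_n$ be the empirical measure of the variables $U_i\wedge U_{N_1(i)}$, and $\bar P_n=EP_n$. Define a nearest neighbor statistic by
$$2S_n=\sum_i\big(U_i\wedge U_{N_1(i)}+\bar P_n[U_i,1]\big).$$
For a deterministic $c_n$ we have
$$n\widehat T_n=12S_n+c_n+6\sqrt n\int\alpha_n\,d(P_n-\bar P_n).$$

For each interval $\mathcal I$, $nP_n(\mathcal I)$ is a nearest neighbor statistic. So $\mathrm{Var}\,P_n(\mathcal I)\le CE(D_n/n)^2$ by Theorems 1 and 2. This tends to zero, because $D_n^2\le nL_n$ gives $D_n/n\le L_n/D_n\le1$.

Partition $[0,1]$ into $r$ intervals $\mathcal I$ of equal length. Then
$$\Big|\int\alpha_n\,d(P_n-\bar P_n)\Big|\le2\sup_{|u-u'|\le1/r}|\alpha_n(u)-\alpha_n(u')|+\sup|\alpha_n|\sum_{\mathcal I}|P_n(\mathcal I)-\bar P_n(\mathcal I)| .$$
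By Donsker's theorem, the right side vanishes in probability as $n\to\infty$ and then $r\to\infty$. Thus
$$n\widehat T_n=12S_n+c_n+o_P(\sqrt n).\tag{11}$$
The first assertion now follows from Theorem 3 and (10).

**Step 2: a variance bound.** Take $t_1,t_2$ and $\delta>0$ with $F(t_2)-F(t_1)\ge\delta$, and let
$$K=\{x:G_x(t_1)<1-\delta,\ G_x(t_2)>\delta\}.$$
Let $L_j^K$ count the edges into $X_j$ that have both endpoints in $K$. Given the covariates, the $U_i$ are independent. We bound the variances of the orthogonal terms in the conditional Hoeffding decomposition of $2S_n$.

Call a value *low* if it is at most $F(t_1)$ and *high* if it is at least $F(t_2)$. If $X_i\in K$, then $U_i$ is low with probability at least $\delta$, and high with probability at least $\delta$.

Let $X_j\in K$. Changing $U_j$ from low to high raises its first order term by at least $\delta^2L_j^K-1$. So this term has variance at least $\delta^2(\delta^2L_j^K-1)_+^2$.

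For low $u,v$ and high $u',v'$,
$$u'\wedge v'-u\wedge v'-u'\wedge v+u\wedge v\ge\delta .$$
Evaluate this contrast at independent copies of the two variables on an edge. Its second moment is four times the variance of the second order term of their minimum. Hence each adjacent pair in $K$ contributes at least $\delta^6/4$, and there are at least $\frac12\sum_jL_j^K$ such pairs. Adding the two contributions gives
$$\mathrm{Var}(S_n\mid X_1,\dots,X_n)\ge c_\delta\sum_j(L_j^K)^2.\tag{12}$$

**Step 3: the two cases.** In case (a), after decreasing $\delta$, we have $\mu(K)=1$. The bound (12) also holds under the law $\tilde\mu$ of Section 5.3. So every limiting variance $v$ there is at least $c_\delta$, and (11) gives the claim.

In case (b), $1-T=6E\int G_X(1-G_X)\,dF>0$. By Fubini's theorem, the pairs $(t_1,t_2)$ with
$$\mu\{x:0<G_x(t_i)<1,\ i=1,2\}>0$$
have positive $F\otimes F$-measure. So we can choose $t_1,t_2,\delta$ with $\mu(K)>0$, and with the continuity condition valid at $t_1$ and $t_2$ if it is assumed.

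We claim that $P(X_1\in K,\ X_{N_1(1)}\in K)\to\mu(K)$. Recall that $X_{N_1(1)}\to X_1$ almost surely (Hörmann and Strenger, 2024, Lemma 1). Under the continuity condition almost every point of $K$ is interior, which proves the claim. If instead $\sup_n\|f_n\|_2<\infty$, approximate $1_K$ in $L^2(\mu)$ by a bounded continuous $g$ and use
$$E|1_K-g|(X_{N_1(1)})=E\big(L_{1,n}|1_K-g|(X_1)\big)\le C\|f\|_2\|1_K-g\|_2 .$$

The claim and (12) give $\liminf\mathrm{Var}(S_n)/n>0$. Now (3), (4) and (11) finish the proof. ∎

### 5.5 Proof of Theorem 5

We may assume that $X$ is centered and that $H$ is spanned by the eigenvectors $e_j$. Write $x=\sum_j\sqrt{\lambda_j}x_je_j$, so that the $x_j$ are independent and standard normal under $\mu$. Constants may now depend on $\mu$ and on the parameters chosen below.

**Step 1: exponential tilting.** For $\theta>0$ put $t_j=\theta\lambda_j$ and $r_j=t_j/(1+t_j)$, and let
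$$\psi_x(\theta)=-\log\int e^{-\theta\|x-w\|^2/2}\mu(dw)=\frac12\sum_j\big(\log(1+t_j)+r_jx_j^2\big).$$
Define $\ell_\theta(x,w)=\psi_x(\theta)-\theta\|x-w\|^2/2$. Under the probability measure $e^{\ell_\theta(x,\cdot)}\mu$, the variable $\ell_\theta(x,\cdot)$ has mean
$$\mathcal E=\mathcal E_\theta(x)=\psi_x-\theta\psi_x'=\frac12\sum_j\big(\log(1+t_j)-r_j+r_j^2x_j^2\big)$$
and variance
$$\theta\,\partial_\theta\mathcal E=\sum_j\big(r_j^2/2+r_j^2(1-r_j)x_j^2\big)\le2\mathcal E .\tag{13}$$
Here we used $\log(1+t_j)-r_j\ge r_j^2/2$. By Chebyshev's inequality, the set $\{|\ell_\theta(x,\cdot)-\mathcal E|<2\sqrt{\mathcal E}\}$ has tilted measure at least $1/2$. Since $\ell_\theta$ decreases with distance,
$$\ell_\theta(x,w)\le\mathcal E-2\sqrt{\mathcal E}\quad\Longrightarrow\quad m(x,w)\ge\tfrac n2\,e^{-\mathcal E-2\sqrt{\mathcal E}}.\tag{14}$$

Fix a small $\varepsilon>0$. For large $n$ and $\|x\|^2\le n$, we have $\mathcal E_{1/n}(x)\le1$ and $\mathcal E_{n^3}(x)\ge\log n$. By (13), multiplying $\theta$ by $r>1$ multiplies $\mathcal E$ by at most $r^2$. So there is a deterministic geometric grid $\mathcal G$ of $O(\log n)$ points which, for each such $x$, contains a $\theta$ with
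$$(1-2\varepsilon)\log n\le\mathcal E_\theta(x)\le(1-\varepsilon)\log n .$$
By (14), either $m(x,w)\ge n^{\varepsilon/2}$ or $\ell_\theta(x,w)\ge(1-3\varepsilon)\log n$ for this $\theta$. Both $\nu(\|x\|^2>n)$ and $nb(n^{\varepsilon/2})$ are bounded. Hence, for $0<\beta<1$,
$$f(w)\le C+n^{1-\beta+3\varepsilon}\sum_{\theta\in\mathcal G}\int e^{\beta\ell_\theta(x,w)}\mu(dx).\tag{15}$$

**Step 2: Gaussian integrals.** Put
$$Q_1(t)=1+t+\beta t^2,\qquad Q_2(t)=Q_1(t)+p\beta t\big(1+(1-\beta)t\big).$$
With $t=t_j$, coordinate $j$ contributes $\frac12(\log(1+t)+w_j^2-(1+t)(w_j-r_jx_j)^2)$ to $\ell_\theta$. The expectation over $x_j$ of the corresponding factor of $e^{\beta\ell_\theta}$ is
$$(1+t)^{(1+\beta)/2}\,Q_1(t)^{-1/2}\exp\Big(-\frac{\beta t(1+(1-\beta)t)}{2Q_1(t)}\,w_j^2\Big).$$
Raise this to the power $p$ and integrate over $w_j$. Using Fatou's lemma for the infinite products, we get
$$\Big\|\int e^{\beta\ell_\theta(x,\cdot)}\mu(dx)\Big\|_p^p\le\exp\Big(\frac12\sum_jg(\theta\lambda_j)\Big),\tag{16}$$
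where
$$g(t)=p(1+\beta)\log(1+t)-(p-1)\log Q_1(t)-\log Q_2(t).$$
Note that $g(0)=g'(0)=0$ and $|g'(t)|\le C\min\{t,1/t\}$.

The counting function $\mathcal N(u)=\#\{j:\lambda_j>1/u\}$ is regularly varying with index $\rho=1/a<1$ and vanishes near zero. For large $\theta$, Potter's bounds give $\mathcal N(\theta/t)/\mathcal N(\theta)\le C\max\{t^{-1},t^{-\rho/2}\}$ (Bingham et al., 1987, Theorems 1.5.6 and 1.5.12). By dominated convergence, as $\theta\to\infty$,
$$\frac{\sum_jg(\theta\lambda_j)}{\mathcal N(\theta)}=\int_0^\infty g'(t)\frac{\mathcal N(\theta/t)}{\mathcal N(\theta)}\,dt\longrightarrow\Psi(p,\beta):=\int_0^\infty g'(t)\,t^{-\rho}\,dt .$$
If $\Psi(p,\beta)<0$, the right side of (16) is bounded in $\theta$. Then (15) gives
$$\|f\|_p\le n^{1-\beta+o(1)}.\tag{17}$$

**Step 3: the choice of $\beta$.** Factor $Q_i(t)=(1+z_i^+t)(1+z_i^-t)$. Integration by partial fractions gives
$$\int_0^\infty\frac{g'(t)}t\,dt=(p-1)\sum_\pm z_1^\pm\log z_1^\pm+\sum_\pm z_2^\pm\log z_2^\pm .$$
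Direct calculation gives the following values, with the last column rounded to three decimals.

| $(p,\beta)$ | $(1+t)Q_1Q_2\,g'$ | $z_1^\pm$ | $z_2^\pm$ | $\int_0^\infty g'(t)t^{-1}dt$ |
|---|---|---|---|---|
| $(3,5/6)$ | $\frac5{48}t(28-50t-28t^2-5t^3)$ | $\frac12\pm i\sqrt{7/12}$ | $(7\pm\sqrt{29})/4$ | $-0.077$ |
| $(4,3/4)$ | $\frac38t(12-22t-16t^2-3t^3)$ | $\frac12\pm i\sqrt{1/2}$ | $2\pm\sqrt{5/2}$ | $-0.281$ |

In both cases $g'$ changes sign exactly once on $(0,\infty)$, from positive to negative, at some point $t_0$. Therefore
$$\Psi(p,\beta)\le t_0^{1-\rho}\int_0^\infty g'(t)\,t^{-1}dt<0 .$$
Since $\Psi$ is continuous in $\beta$, (17) holds for $p=3$ with some $\beta>5/6$, and for $p=4$ with some $\beta>3/4$. These are the asserted bounds. ∎
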